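# Unconditional quantum speedup for active learning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can quantum memory make an agent faster than every classical agent, when all that it perceives and does is classical? Known speedups either compete with a restricted classical design or require quantum access to the environment. Here we prove a speedup in sequential time that needs neither. We construct an environment in which a finite automaton, operating a ring of qubits, earns every reward with a constant number of Clifford gates per step. Over a lifetime of $T$ steps, any classical agent that beats guessing by a constant margin needs $\Omega(\log T/(\log\log T)^2)$ memory accesses per step on average. This holds even if it has random-access memory and computes for free. No oracle, quantum random-access memory or complexity conjecture is involved. It follows that online classical simulation of Clifford circuits has unbounded overhead.

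## I. Introduction

An agent that interacts with the world has to decide in time. Paparo, Dunjko, Makmal, Martin-Delgado and Briegel [1] made this the basis of a quantum advantage: percepts and actions stay classical, while deliberation becomes quantum and therefore shorter. For reflecting agents in the projective simulation model [2], they obtained a quadratic saving over an agent that explores the same memory by a classical random walk.

That comparison is with one classical design. An agent writes its own memory, and it could have organized that memory differently. In the worked example of [1], deliberation amounts to drawing an action from a table of weights. Such a table can be maintained so that a draw and a change of weight each take constant expected time [3]. The underlying question therefore remained open: is there a classical environment in which some quantum agent is faster than *all* classical agents?

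Later work proved other kinds of advantage. Learning can be accelerated if the environment accepts queries in superposition [4, 5]. With classical inputs, quantum agents and streaming algorithms can save memory [6–9]. Unconditional separations are also known against shallow circuits [10–12], and against machines with very little space [13]. None of these results prevents a classical computer with ample random-access memory from keeping pace with the quantum one.

In this paper we answer the question affirmatively. To our knowledge, this is the first unconditional proof that a quantum machine, charged for every gate, solves an online problem with classical inputs in asymptotically less total time than any classical random-access machine.

## II. Learning agents and internal time

At each external step, an agent receives a percept, updates its internal state and may act. Its *internal time* is the amount of elementary work this takes. To make the comparison convincing, we count that work strictly for the quantum agent and generously for its competitors.

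The quantum agent pays for every gate, measurement and move of a tape head. Its control is classical, and it never addresses memory in superposition.

The classical agent is described in the cell-probe model [14]. It pays one unit, called a *probe*, to read or write any cell of its memory. Cells and addresses may have polylogarithmically many bits. All computation is free, and the program may be randomized and tailored to the environment. A lower bound in this model applies to every program for a word RAM, whatever learning rule or data structure it implements.

A separation in memory does not give a separation in this kind of time. For example, exact classical simulation of $d$-qubit stabilizer states needs $\Omega(d^2)$ bits [15]. However, that many bits must first arrive as percepts, and a classical agent can store them as they come. We have to show that it must keep *returning* to what it has stored.

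## III. Quantum agents based on stabilizer memory

### A. The environment and the agent

The environment follows a changing rule, a quadratic form $Q$ on $\mathbb F_2^d$ that is initially zero. Associated with $Q$ is the symmetric matrix $A$ with zero diagonal for which

$$Q(u+a)=Q(u)+Q(a)+u\cdot Aa. \tag{1}$$

Time is divided into rounds of $3d+1$ steps, and each percept is a symbol from a fixed finite alphabet.

A round begins with a *lesson*. The environment announces a shift $r$ and random bits $x_0,\dots,x_{d-1}$, and adds $\sum_v x_vu_vu_{v+r}$ to $Q(u)$. Indices are taken modulo $d$.

The round ends with a *test*. The environment presents a random vector $a$ together with the hint $b=Aa$. The agent outputs one bit and is rewarded if that bit equals $Q(a)$. The percepts thus always determine the right action, and the whole difficulty lies in using past experience quickly.

The quantum agent keeps a ring of $d$ qubits in the state

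$$|Q\rangle=2^{-d/2}\sum_u(-1)^{Q(u)}|u\rangle ,$$

starting from $|+\rangle^{\otimes d}$. It has two heads on the ring and one ancilla qubit.

> **Protocol 1: one round of the quantum agent**
>
> 1. **Shift.** During $d$ steps, advance the second head when the percept says so, leaving it $r$ places ahead of the first.
> 2. **Learn.** On percept $x_v$, apply $CZ^{x_v}$ to the qubits under the heads, or $Z^{x_v}$ if they coincide. Advance both heads.
> 3. **Check.** Prepare the ancilla in $|+\rangle$. On percept $(a_v,b_v)$, apply $Z^{b_v}$ and then $X^{a_v}$ under the first head, controlled by the ancilla. Advance both heads.
> 4. **Act.** Measure the ancilla in the basis $|\pm\rangle$. Output $0$ for $+$ and $1$ for $-$.

The hint ensures that $|Q\rangle$ is an eigenstate of $X^aZ^b$, with eigenvalue $(-1)^{Q(a)}$. The agent is therefore always right, and the test leaves its memory undisturbed. Its control is a finite automaton that does not depend on $d$.

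### B. Quantum speed-up over all classical agents

Let the environment run for $d$ rounds, so that the lifetime is $T=\Theta(d^2)$. Our result, Theorem 1 of the Appendix, is that every classical agent rewarded in a fraction $\frac12+\varepsilon$ of the rounds makes

$$\Omega\!\left(\frac{T\log T}{(\log\log T)^2}\right) \tag{2}$$

probes in total. The quantum agent uses total time $O(T)$. The classical agent faces no deadline here, and may distribute its work over its life as it likes. If the environment does impose a constant deadline per step, the quantum agent still earns every reward, while classical agents do asymptotically no better than a coin toss.

The reason is that the rule changes on many time scales at once. The shifts are scheduled so that any $s\log d$ consecutive rounds randomize all couplings between positions at distance less than $s$. These couplings contain $\Theta(ds)$ bits. We show that a classical summary holding a small constant fraction of them is almost useless for predicting $Q(a)$, even with the hint.

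From this we deduce that a test requires $\Omega(d/\log\log d)$ probes for each of $\Theta(\log d/\log\log d)$ time scales. The probes for different scales go to disjoint sets of cells. The quantum agent accumulates all scales in the same $d$ qubits, and reads them in one sweep.

The division of the past into epochs is due to Fredman and Saks [16], and Larsen [17] combined it with sampling of memory cells. Extending that combination to one-bit answers proved difficult [18–20]. We build on the recent treatment of range parity by Ko [21]. From it we take the signed corrections, the lists of likely changes and their greedy cover. Our use of a random stopping round, with updates that cycle through the scales, also follows [16, 21].

Ko's theorem does not apply here. It requires zero error and queries independent of the data, and it draws a separate sample for every position in the probe sequence. Our agents may err, our hints depend on the data, and our tests make polynomially many probes. We therefore guess the entire probe sequence first and then check it in order of address, which needs only two samples. The resulting error is so small that it survives conditioning on the hint.

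## IV. Discussion

We have shown that quantum memory can shorten deliberation in a classical environment, relative to every classical agent. Only Clifford operations are needed. These can be simulated in polynomial time [22], but our result shows that they cannot be simulated online at constant cost per gate.

The gap that we prove is nearly logarithmic, and so is smaller than the quadratic gap of [1] against its particular competitor. The true classical cost of our task may be much higher than (2). Proving this would require a new record in data structure lower bounds, as we explain in Appendix E.

The task was designed for the proof, the constants are large, and the qubits are assumed noiseless. It is open whether the advantage survives the overhead of fault tolerance. The result concerns online computation, and does not separate BQP from BPP.

## V. Appendix

### A. Formal definitions of the environment and of classical agents

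Logarithms are binary. Throughout, $d$ is a sufficiently large power of two and $\lambda=\log d$. A quadratic form may contain terms $u_vu_v=u_v$.

**Definition 1 (Environment).** The environment $E(d,N)$ has $N$ rounds and lifetime $T=(3d+1)N$. Write the round number as $\rho=m\lambda+j$ with $1\le j\le\lambda$, and set $r_\rho=m\bmod 2^j$. All vectors $x_\rho,a_\rho\in\mathbb F_2^d$ are independent and uniform. Put

$$Q_\rho(u)=\sum_{\rho'\le\rho}\sum_v x_{\rho',v}\,u_vu_{v+r_{\rho'}},$$

and let $A_\rho$ be its matrix as in (1). Round $\rho$ presents the shift, then $x_\rho$, then $(a_\rho,A_\rho a_\rho)$, as in Protocol 1. It rewards the action $Q_\rho(a_\rho)$.

We use one property of the shifts. If $s=2^j$, then among any $\lambda s$ consecutive rounds exactly $s$ have index $j$, and their shifts are $0,\dots,s-1$ in some order.

**Definition 2 (Classical agent).** The agent has a memory of cells with $w$-bit addresses and $w$-bit contents. Its initial memory is independent of the environment's random bits. It performs two operations per round:

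- The lesson receives $\rho$, $x_\rho$ and the previous reward.
- The test receives $\rho$, $a_\rho$ and $A_\rho a_\rho$, and outputs an action.

Each operation adaptively reads and writes cells, at a cost of one probe each. Computation, scratch space within an operation, and a random string shared by all operations are free. Only the cells persist between operations.

A word RAM that receives the percepts one at a time is a special case, with $O(1)$ probes per instruction.

### B. Stabilizer states and classical prediction

For a quadratic form $Q$ with matrix $A$, equation (1) and the identity $a\cdot Aa=0$ give

$$X^aZ^{Aa}|Q\rangle=(-1)^{Q(a)}|Q\rangle,\qquad \langle Q|X^aZ^b|Q\rangle=0\quad(b\ne Aa). \tag{3}$$

Below, Pauli operators are taken to be Hermitian.

**Lemma 1 (Concentration).** Let $8$ divide $s$. Let $G$ be a Hermitian operator on $s$ qubits with $|\operatorname{tr}GP|\le1$ for every Pauli operator $P$. For a uniformly random stabilizer state $\psi$,

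$$\Pr\big[\,|\langle\psi|G|\psi\rangle|>2^{-s/16}\,\big]\le 2^{-s^2/80+O(s)}.$$

*Proof.* A uniform stabilizer state on $m$ qubits can be generated recursively. Choose a uniform signed Pauli operator $P\neq\pm I$. Identify the range of $\Pi=(I+P)/2$ with $m-1$ qubits, using a Clifford operator that maps $P$ to $Z_1$. Then choose a uniform stabilizer state there. The result is uniform because every state is stabilized by exactly $2^m-1$ such operators $P$. The same count shows that there are $2^s\prod_{m=1}^s(2^m+1)$ stabilizer states on $s$ qubits.

At each step, replace $G$ by its compression $G'$ to the range of $\Pi$. This preserves $\langle\psi|G|\psi\rangle$. It also preserves the hypothesis, since each Pauli coefficient of $G'$ is an average of two signed Pauli coefficients of $G$.

Write $n=\operatorname{tr}G^2$. Initially $n\le2^s$, and one step changes $n$ to

$$n'=\operatorname{tr}(\Pi G\Pi G)=\tfrac14\big(n+2\operatorname{tr}PG^2+\operatorname{tr}PGPG\big)\le n.$$

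We bound the last two terms by Parseval's identity, with sums over the $4^m$ unsigned Pauli operators. First,

$$\sum_P(\operatorname{tr}PG^2)^2=2^m\operatorname{tr}G^4\le2^mn^2.$$

Second, $\operatorname{tr}PGPG=2^{-m}\sum_R\chi(P,R)(\operatorname{tr}GR)^2$, where $\chi(P,R)=\pm1$ records whether $P$ and $R$ commute. Hence

$$\sum_P(\operatorname{tr}PGPG)^2=\sum_R(\operatorname{tr}GR)^4\le\sum_R(\operatorname{tr}GR)^2=2^mn.$$

Call a step *good* if $|\operatorname{tr}PG^2|\le n/20$ and $|\operatorname{tr}PGPG|\le n/10$. A good step gives $n'\le0.3\,n$. If $m\ge s/4$ and $n>2^{-s/8}$, the step is bad with probability at most

$$\frac{(400+100/n)\,2^m}{4^m-1}\le1000\cdot2^{-s/8}.$$

Consider the first $3s/4$ steps. If $|\langle\psi|G|\psi\rangle|>2^{-s/16}$, then $n>2^{-s/8}$ throughout. Fewer than $0.65s$ of the steps can then be good, because $2^s\,0.3^{0.65s}<2^{-s/8}$. So at least $s/10$ are bad. A union bound over their positions gives probability at most $2^s(1000\cdot2^{-s/8})^{s/10}$. ∎

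Now divide the $d$ positions into blocks of $s$ consecutive positions. A *block form* is a quadratic form whose terms each involve a single block. For a real function $g$ on $\mathbb F_2^d\times\mathbb F_2^d$, define

$$\Gamma_g(Q)=\mathbb E_a\big[g(a,Aa)(-1)^{Q(a)}\big].$$

This is the correlation between the correct action and a predictor $g$ that sees the test.

**Lemma 2 (Short summaries do not predict).** Let $s\le d$ be a sufficiently large power of two, and let $Q$ be a uniform block form. For any family $\mathcal G$ of at most $2^{ds/320}$ functions with values in $[-1,1]$,

$$\mathbb E_Q\max_{g\in\mathcal G}|\Gamma_g(Q)|\le2^{-d/40}.$$

*Proof.* First take a single block and $|g|\le1$. The operator

$$G=2^{-s}\sum_{a\cdot b=0}g(a,b)X^aZ^b$$

satisfies the hypothesis of Lemma 1, and $\langle Q|G|Q\rangle=\Gamma_g(Q)$ by (3). The $2^{s(s+1)/2}$ states $|Q\rangle$ form a fraction at least $2^{-s-2}$ of all stabilizer states. The bound of Lemma 1 therefore also holds for uniform $Q$.

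Put $k=s/8$, and take all norms with respect to uniform probability measures. Since $|\Gamma_g|\le1$,

$$\mathbb E_Q|\Gamma_g|^k\le2^{-s^2/128}+2^{-s^2/80+O(s)},$$

so $\|\Gamma_g\|_k\le2^{1-s/16}$ for large $s$. An arbitrary $g$ satisfies $\|g\|_\infty\le4^{s/k}\|g\|_k=2^{16}\|g\|_k$. The linear map $g\mapsto\Gamma_g$ thus has norm at most $2^{17-s/16}\le2^{-s/20}$ from $L_k$ to $L_k$.

For $d/s$ blocks, the map is the tensor power of the single-block map. Applying the norm bound to one block at a time, by Fubini's theorem, gives $\|\Gamma_g\|_k\le2^{-d/20}$ whenever $|g|\le1$. Finally,

$$\mathbb E\max_g|\Gamma_g|\le\Big(\sum_g\|\Gamma_g\|_k^k\Big)^{1/k}\le2^{d/40}\,2^{-d/20}.\qquad∎$$

### C. Simulating a test from a short message

Fix $c\ge1$ and assume $w\le\lambda^c$. Let $W$ be the least power of two that is at least $\lambda^{c+3}$, and put $\kappa=10^4$.

Let $\xi$ be a finite random variable, and let $V$ and $D$ be functions of $\xi$. The *view* $V$ determines a memory $M_V$. The *changes* $D$ form a partial map from addresses to contents, with at most $B$ entries. The true memory $M_\xi$ is $M_V$ overwritten by $D$.

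**Lemma 3 (Simulation).** Suppose $B\ge d^{5/4}$. Let the integers $1\le h\le t\le\lambda^2d$ satisfy $et/h\le W$ and $W^{7h}\le2^{d/200}$. Then there are a set of addresses $C=C(\xi)$ and a randomized message $\Psi$ of $O(B/W^2)$ bits with the following properties.

1. $|C|\le W^{\kappa+10}B$. Each address in $C$ belongs to $\operatorname{dom}D$ with positive probability given $V$.
2. Take any decision tree that reads distinct cells and outputs $\pm1$. Let $F(\xi)$ be its output on $M_\xi$ if it reads at most $t$ cells, at most $h$ of them in $C\cup\operatorname{dom}D$. Otherwise let $F(\xi)=0$. Then there is a function $\widehat F(V,\Psi)$ such that
$$|\widehat F|\le2^{d/100},\qquad \mathbb E_\xi\big|\,\mathbb E[\widehat F\mid\xi]-F(\xi)\big|\le4^{-d}.$$

Neither $C$ nor $\Psi$ depends on the tree.

*Proof.* Put

$$p=W^{-6},\qquad\theta=W^{-\kappa-7},\qquad K=\lceil5d/(\kappa\log W)\rceil.$$

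**Samples.** Let $Y_1$ and $Y_2$ be independent samples of $D$, each keeping every entry independently with probability $p$. Order the addresses. For an address $\alpha$, define

$$\eta_\alpha=\Pr\big[\alpha\in\operatorname{dom}Y_2\ \big|\ V,\ Y_1,\ Y_2|_{<\alpha}\big],$$

with value zero when the conditioning event is impossible. This probability averages over $\xi$ as well as over the sampling. The *likely list* is $L=\{\alpha:\eta_\alpha>\theta\}$. It is a function $L(V,y)$ of the view and the pair $y=(Y_1,Y_2)$.

Call a pair $y$ *short* if both of its maps have at most $2pB$ entries and $|L(V,y)|\le B/\theta$. By the Chernoff bound, each sample is too large with probability at most $e^{-pB/3}$.

To bound the list, reveal $Y_2$ in address order. Since $1-(1-e^{-1})\eta\le e^{-\eta/2}$, we get

$$\mathbb E\exp\Big(\tfrac12\sum_\alpha\eta_\alpha-|Y_2|\Big)\le1.$$

If $|L|>B/\theta$ and $|Y_2|\le2pB$, the exponent exceeds $B/4$. Markov's inequality now gives

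$$\Pr[(Y_1,Y_2)\text{ is not short}]\le3e^{-pB/3}. \tag{4}$$

**Cover and message.** Given $\xi$, start with $C=\emptyset$. While some short pair $y$ satisfies

$$\big|(L(V,y)\cap\operatorname{dom}D)\setminus C\big|>B/W^3,$$

add $L(V,y)$ to $C$, choosing the first such $y$ in a fixed order. There are at most $W^3$ additions, so $|C|\le W^3B/\theta=W^{\kappa+10}B$. Every added address has $\eta_\alpha>0$ for some pair, which proves the rest of property 1. The set $C$ does not depend on the actual samples.

If $(Y_1,Y_2)$ is not short, the message only reports this, and $\widehat F=0$. Otherwise the message lists the pairs used to build $C$, the two samples, and the set $(L\cap\operatorname{dom}D)\setminus C$. That set has at most $B/W^3$ elements, by the stopping rule. The total length is

$$O(W^3pBw+Bw/W^3)=O(B/W^2).$$

Write $z_\alpha=\mathbf 1[\alpha\in\operatorname{dom}D]$. From $(V,\Psi)$, the receiver knows $C$, $L$, both samples, and $z_\alpha$ for every $\alpha\in L\setminus C$.

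**An unbiased estimator.** A *pattern* is a set $J\subseteq\{1,\dots,t\}$ with $|J|\le h$. There are at most $(et/h)^h\le W^h$ patterns.

To run pattern $J$ on a partial map, execute the tree as follows. Answer read number $j$ from the map if $j\in J$, and from $M_V$ otherwise. The run is *valid* if all requested entries of the map exist, the tree halts within $t$ reads, and every position in $J$ is reached. For a valid run, let $\sigma_J$ be the output and $U_J$ the set of addresses answered from $M_V$. Call the run *admissible* if also $|J|+|U_J\cap C|\le h$. Then

$$F(\xi)=\sum_{J\text{ admissible on }D}\sigma_J\prod_{\alpha\in U_J}(1-z_\alpha). \tag{5}$$

Indeed, a term is nonzero only if its run is the true run and $J$ is exactly its set of reads in $\operatorname{dom}D$.

Define

$$F^*=\sum_{J\text{ admissible on }Y_1}p^{-|J|}\,\sigma_J\prod_{\alpha\in U_J}e_\alpha,
\qquad
e_\alpha=\begin{cases}1-z_\alpha,&\alpha\in L\setminus C,\\[2pt] 1-\mathbf 1[\alpha\in\operatorname{dom}Y_2]/p,&\text{otherwise.}\end{cases}$$

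Fix $\xi$ and $Y_1$. This fixes $C$ and all the sets $U_J$. Reveal $Y_2$ in address order. The case that applies to $\alpha$ is determined before its sampling coin is revealed, and in both cases $e_\alpha$ has conditional mean $1-z_\alpha$. The product in $F^*$ therefore has the product in (5) as its mean.

A pattern is admissible on $Y_1$ exactly when it is admissible on $D$ and its $|J|$ entries were sampled. The latter has probability $p^{|J|}$. Hence $\mathbb E[F^*\mid\xi]=F(\xi)$.

**Truncation.** For a run that is valid on $Y_1$, let

$$\nu_J=|(U_J\cap\operatorname{dom}Y_2)\setminus L|,$$

and put $\nu_J=0$ for other patterns. For short samples, obtain $\widehat F$ from $F^*$ by deleting the terms with $\nu_J>K$. This is a function of $(V,\Psi)$.

Every factor has $|e_\alpha|\le1/p$, and at most $\nu_J+|U_J\cap C|$ factors in a term have modulus above one. An admissible term thus has modulus at most $p^{-h-\nu_J}$. It follows that

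$$|\widehat F|\le W^{7h+6K}\le2^{d/100}.$$

To bound the deleted terms, condition on $(V,Y_1)$ but not on $\xi$. This fixes validity and the set $U_J$. When $Y_2$ is revealed in address order, an address outside $L$ enters it with conditional probability at most $\theta$. With $\Lambda=W^{\kappa+6}$, we obtain

$$\mathbb E\,\Lambda^{\nu_J}\le(1+\Lambda\theta)^t\le e^{t/W}\le2^d.$$

Since $p\Lambda=W^\kappa$,

$$\mathbb E\big[p^{-\nu_J}\mathbf 1[\nu_J>K]\big]\le W^{-\kappa K}\,2^d\le2^{-4d}.$$

The deleted terms therefore contribute at most $W^{7h}2^{-4d}\le2^{-3d}$ in expected modulus.

Finally, $|F^*|\le2^tp^{-t}$ always. By (4), samples that are not short contribute at most $3e^{-pB/3}\,2^tp^{-t}$. This is below $2^{-3d}$, because $pB\ge d^{5/4}/W^6$ while $t\log W=O(d\lambda^3)$. Thus $\mathbb E|F^*-\widehat F|\le4^{-d}$, which proves property 2. ∎

### D. Separation of classical and quantum agents

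**Theorem 1.** Fix $c\ge1$ and $0<\varepsilon<1/2$. There is a constant $\gamma>0$ such that the following hold in $E(d,N)$, for every sufficiently large power of two $d$ and every $N\ge d$.

1. The quantum agent is rewarded with certainty in every round. It uses $O(1)$ Clifford gates, measurements and head moves per step.
2. Suppose a classical agent has $w\le(\log d)^c$ and makes at most
$$\gamma\,T\,\frac{\log d}{(\log\log d)^2}$$
probes in expectation. Then its expected fraction of rewarded rounds is less than $\frac12+\varepsilon$.

*Proof.* The gates of the lesson in round $\rho$ map $|Q_{\rho-1}\rangle$ to $|Q_\rho\rangle$. By (3), the test leaves this state unchanged and yields $Q_\rho(a_\rho)$. This proves part 1.

Suppose part 2 fails, and put $\tau=4\gamma\lambda/(\log\lambda)^2$. The expected number of probes is at most $\tau dN$, and we may assume $\tau\le\lambda$.

**Epochs.** Let $\beta=W^{\kappa+13}$. Let $s_1$ be the least power of two that is at least $d^{1/4}$, and put $s_i=\beta^{i-1}s_1$. Let $\ell$ be maximal with $s_\ell\le\sqrt d$. Then $\ell=\Theta(\lambda/\log\lambda)$ and $\ell\le\lambda$.

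Choose $\rho$ uniformly among the rounds after round $2\lambda s_\ell$. This excludes only $o(N)$ rounds, so

$$\mathbb E\,(-1)^{\text{action}_\rho+Q_\rho(a_\rho)}\ge2\varepsilon-o(1). \tag{6}$$

Epoch 1 consists of the $\lambda s_1$ rounds just before round $\rho$. Epoch 2 consists of the $\lambda s_2$ rounds before those, and so on up to epoch $\ell$.

The *history* consists of $\rho$, the agent's random string and initial memory, and all the environment's bits before the test of round $\rho$. It determines the memory $M$ at the start of that test, and it is independent of $a=a_\rho$.

A window of $m$ rounds at a fixed offset from $\rho$ contains at most $2\tau dm$ probes in expectation. This is because each round lies in the window for at most $m$ of the at least $N/2$ choices of $\rho$.

Put $B_i=Wds_i$. Call epoch $i$ *overloaded* if more than $B_i$ cells are written during it, or more than $B_i/\beta$ are written between its end and the test. The latter period spans at most $2\lambda s_i/\beta$ rounds. By Markov's inequality, some epoch is overloaded with probability at most $6\lambda^2\ell/W=o(1)$.

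Set

$$t=\lceil4\tau d/\varepsilon\rceil,\qquad h=\lceil2t/(\varepsilon\ell)\rceil.$$

The test makes more than $t$ probes with probability at most $\varepsilon/2$. Moreover, $h\log W=O(\gamma d)+o(d)$, with a constant depending only on $c$ and $\varepsilon$. We choose $\gamma$ so small that $W^{7h}\le2^{d/200}$. All the numerical hypotheses of Lemma 3 then hold, with $B=B_i$.

**Hidden bits.** Divide the positions into blocks of size $s_i$. For every $r<s_i$, epoch $i$ contains exactly one round with index $j=\log s_i$ and shift $r$. From this round, take the bits $x_v$ for which $v$ and $v+r$ lie in the same block. Let $\xi_i$ be the collection of all these bits, and call the rest of the history the *exterior* of epoch $i$.

Given the exterior, the memory at the start of epoch $i$ is fixed. Furthermore,

$$Q_\rho=Q+Q',\qquad A_\rho=A+A', \tag{7}$$

where $Q'$ is fixed and $Q$ is a uniform block form determined by $\xi_i$.

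**Disjoint sets of cells.** We define $V_i$, $D_i$ and $C_i$ as functions of the history, in the order $i=1,\dots,\ell$. If epoch $i$ is overloaded, put $V_i=\bot$ and $D_i=\emptyset$, and choose $M_\bot$ arbitrarily. Otherwise proceed as follows.

- Let $\mathcal K_i$ consist of the cells written between the end of epoch $i$ and the test, together with $C_1\cup\dots\cup C_{i-1}$.
- Let $V_i$ list the cells of $\mathcal K_i$ with their contents in $M$. Let $M_{V_i}$ be the memory at the start of epoch $i$, overwritten by this list.
- Let $D_i$ give the contents in $M$ of the cells written during epoch $i$ that lie outside $\mathcal K_i$.

In the second case, $M$ is exactly $M_{V_i}$ overwritten by $D_i$. In both cases $|D_i|\le B_i$. For each value of the exterior, apply Lemma 3 to $(\xi_i,V_i,D_i)$. This defines $C_i$ and a message $\Psi_i$. We have

$$|\mathcal K_i|\le B_i/\beta+W^{\kappa+10}\sum_{j<i}B_j\le3B_i/W^3.$$

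So the pair $(V_i,\Psi_i)$ takes $O(B_i/W^2)=O(ds_i/W)$ bits, which is at most $ds_i/320$ for large $d$.

Put $H_i=C_i\cup\operatorname{dom}D_i$. By property 1 of Lemma 3, $H_i$ is empty when epoch $i$ is overloaded, and is disjoint from $\mathcal K_i$ otherwise. In the latter case $\mathcal K_i$ contains every $H_j$ with $j<i$. Hence the sets $H_i$ are pairwise disjoint.

**Choice of an epoch.** Fix $\rho$ and the random string. For each pair $(a,b)$, the test is then a decision tree on $M$ with output $(-1)^{\text{action}}$. It may be taken to read distinct cells, by keeping its earlier reads and its own writes in scratch space. Complete the tree arbitrarily on inputs that never occur.

Let $F_{i,a,b}$ and $\widehat F_{i,a,b}$ be the functions that Lemma 3 associates with this tree. Set both to zero when $V_i=\bot$, which preserves the bounds of the lemma.

A run with at most $t$ reads has more than $h$ reads in $H_i$ for at most $t/h\le\varepsilon\ell/2$ values of $i$. Discarding these cases, the long runs and the overloaded epochs from (6) gives

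$$\frac1\ell\sum_i\mathbb E\big[F_{i,a,A_\rho a}\,(-1)^{Q_\rho(a)}\big]\ge2\varepsilon-\frac\varepsilon2-\frac\varepsilon2-o(1)\ge\frac\varepsilon2.$$

Fix an epoch $i$ and an exterior for which the conditional expectation is at least $\varepsilon/2$.

**Contradiction.** Replace $F$ by $\widehat F$ in this expectation. The hint depends on $\xi_i$, so we bound the error by summing over all $2^d$ possible hints. By Lemma 3, the expectation changes by at most $2^d\cdot4^{-d}=2^{-d}$.

For each value $\phi$ of $(V_i,\Psi_i)$, define

$$g_\phi(a,b)=2^{-d/100}\,(-1)^{Q'(a)}\,\widehat F_{i,a,b+A'a}(\phi).$$

These functions take values in $[-1,1]$, and there are at most $2^{ds_i/320}$ of them. The actual value of $\phi$ is independent of $a$ given $\xi_i$. By (7) and Lemma 2,

$$\frac\varepsilon2-2^{-d}\le2^{d/100}\,\mathbb E_Q\max_\phi|\Gamma_{g_\phi}(Q)|\le2^{d/100-d/40}.$$

This is false for large $d$. ∎

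### E. Comparison with other models

**Behavioral classes.** In [1], two agents are passively $\epsilon$-equal if their action distributions are within variational distance $\epsilon$ after every history. Our quantum agent follows the policy of outputting $Q_\rho(a_\rho)$. A classical agent within a fixed distance $\epsilon<1/2$ of this policy is rewarded with probability at least $1-\epsilon$ in each round. By Theorem 1, every such agent is slower by an unbounded factor.

**Clifford simulation.** Consider a classical simulator that receives Clifford gates and single-qubit measurements one at a time. It must report each outcome before it receives the next instruction.

**Corollary 1.** Suppose that a simulator for $d+1$ qubits uses words of $(\log d)^{O(1)}$ bits, and reports each deterministic outcome correctly with probability at least $2/3$. Then, on some sequence of $O(d^2)$ instructions, it needs expected time $\Omega(d^2\log d/(\log\log d)^2)$.

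*Proof.* Run the control of Protocol 1 in $E(d,d)$ and pass its instructions to the simulator. The reward reveals the correct outcome of each measurement, so the ancilla can be reset correctly even after an error. All outcomes are deterministic, and the resulting classical agent is rewarded at rate at least $2/3$. Apply Theorem 1. ∎

**Dynamic data structures.** Take $N=d$ and pack $\log d$ consecutive percepts into one operation on a machine word. The task becomes an explicit dynamic problem with one-bit answers. Theorem 1 gives it an amortized lower bound of $\Omega((\log T/\log\log T)^2)$ probes per operation. This equals the highest bound known for any explicit problem with word-sized operations [17, 19–21].

Conversely, a data structure for the packed problem yields an agent, by buffering the percepts. Any asymptotic improvement of (2) for this environment would therefore exceed that record.
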